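# The Exact Cost of Straggler-Optimal Coded Matrix Computations on Sparse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Coded matrix computation protects linearized federated learning (FL) from stragglers, but encoding makes sparse data denser. Existing straggler-optimal schemes limit the damage by combining few submatrices, and the known lower bounds on that number suggest that tolerating $s$ stragglers multiplies the work by $s+1$. We determine the true cost. For $n$ clients and columns of density at most $p$, the smallest worst-case load of a client exceeds its uncoded share by the factor

$$\kappa(p)=\sum_{i=0}^{s}\min\left\{1,\ \frac{\binom{s}{i}}{p\binom{n-1}{i}}\right\}.$$

This holds exactly under a divisibility condition, and asymptotically without it. For any minority of stragglers, $\kappa(p)\le 3+\log_2(1/p)$. The converse assumes linear decoding but allows arbitrary encoders. The same factor governs device-to-device (D2D) traffic and data exposure. We also characterize the achievable loads of heterogeneous systems, prove a converse for codes tailored to a known sparsity pattern, and extend the logarithmic law to matrix-matrix multiplication.

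## 1. Introduction

FL trains a model on data generated at edge devices. When the model is linear, or has been linearized by a kernel embedding [2], training is dominated by products $A^Tx$, where $A\in\mathbb R^{t\times r}$ is the data matrix and $x$ is the parameter vector. Coding removes the need to wait for slow or failed clients [3, 4]. Each of $n=k+s$ clients returns $r/k$ numbers, and any $k$ responses determine the product. Fewer responses cannot suffice, so such a scheme is called straggler-optimal. Das, Ramamoorthy, Love and Brinton [1] brought these schemes to D2D-enabled FL and identified three costs: the traffic between clients, the data exposed to each client, and the loss of sparsity.

The usual remedy is to reduce the *weight*, the number of block-columns of $A$ that a client combines. The schemes in [1, 6] have weight $s+1$. Every block must reach $s+1$ clients [5], so the weight is at least $\lceil k(s+1)/n\rceil$, and this bound is met in [7]. As long as the coded columns remain sparse, a client then handles at least $s+1$ times its uncoded share of nonzeros, as it would under plain replication. Lower weights are known when decoding may fail for some sets of stragglers [5, 8, 9].

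Weight, however, overstates the cost of a dense combination, which has only $t$ entries however many columns it involves. As a toy example, take $12$ clients and $660$ columns, and give $10$ columns to each pair of clients. Two stragglers erase only $10$ columns, so one dense parity at each of the $10$ survivors can replace an entire third copy of the data. We will see that the responses can also be shortened to the optimal length.

In this work, we minimize the load itself over all schemes with linear decoding. The optimal overhead is $\kappa(p)$, which is at most logarithmic in $1/p$ however large $s$ is. It equals $s+1$ only when $p\le 1/\binom{n-1}{s}$. With $1000$ clients, $100$ stragglers and density $0.1\%$, it is $4.08$, against at least $101$ for the schemes in [1, 7, 12].

Mixing uncoded and coded tasks is an established idea. It appears in [10] without the optimal threshold. The straggler-optimal matrix-vector schemes in [11, 12] keep one uncoded copy of each column and correspond to the case $c=1$ of our construction. A few dense checks also complete a sparse code in [9, 13], and placement on all subsets of a given size is familiar from coded caching [14]. Our contributions are the converses, and the proof that any number of copies is compatible with exact straggler optimality using no spare parities.

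## 2. Network and Computation Model

There are $n=k+s$ clients, where $1\le s<k$ and $k$ divides $r$. Each column of $A$ is generated at some client. We call $A$ *admissible* if every column has at most $d$ nonzeros, where $1\le d\le t$, and we put $p=d/t$. The uncoded share of a client is $dr/n$.

After the D2D phase, client $w$ holds a label from a countable set and $L_w$ real numbers. Both may be arbitrary functions of the admissible matrix $A$. The label is free of charge, and can record the entire sparsity pattern and the program to be run. We call $L_w$ the *load*. On receiving $x$, the client returns a vector $y_w$. For each fixed label and $x$, we require $y_w$ to be a locally Lipschitz function of the stored reals. This permits any arithmetic program and prevents packing several reals into one.

As in [1], the server has no access to the data and decodes linearly. For every set $K$ of $k$ clients, it has a fixed matrix $D_K$ such that $D_Ky_K=A^Tx$, where $y_K$ stacks the responses. The scheme is *straggler-optimal* if every $y_w$ has length $r/k$.

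**Lemma 1.** In a straggler-optimal scheme, $y_w=G_wA^Tx$ for fixed matrices $G_w$, and each stack $G_K$ is invertible. Put $E_w(A)=G_wA^T$. Then $L_w\ge\dim E_w(V)$ for every linear space $V$ of admissible matrices.

*Proof.* The product $A^Tx$ takes every value in $\mathbb R^r$. Hence the square matrix $D_K$ is invertible, and $y_K=D_K^{-1}A^Tx$. For the same reason, the block $G_w$ of $D_K^{-1}$ does not depend on $K$.

The columns of $E_w(A)$ are the responses to the $t$ unit vectors. Thus $E_w(V)$ is covered by countably many locally Lipschitz images of subsets of $\mathbb R^{L_w}$, and its Hausdorff dimension is at most $L_w$. ∎

We use two classical results.

**Rado's theorem** [15]. Let $(X_i)_{i\in I}$ be a finite family of finite sets of vectors. The largest number of linearly independent vectors that can be picked, at most one from each member, is

$$\min_{I'\subseteq I}\Big(\operatorname{rank}\bigcup_{i\in I'}X_i+|I\setminus I'|\Big).$$

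**Superconcentrators** [16]. For every $a$, there is an acyclic directed graph with $a$ inputs, $a$ outputs and $O(a)$ edges in which any equally large sets of inputs and outputs are joined by vertex-disjoint paths.

For a set $J$ of clients, we write $P(J)=\bigcup_{w\in J}P_w$ for sets $P_w$, and $h(J)=\sum_{w\in J}h_w$ for numbers $h_w$.

## 3. Homogeneous Edge Systems

Define

$$\delta_c=\binom sc\Big/\binom nc,\qquad \pi_c=\binom sc\Big/\binom{n-1}c .$$

Thus $\delta_c$ is the probability that $c$ given clients all lie in a uniformly random set of $s$ stragglers. The sequence $\pi_c$ is nonincreasing, and $\pi_c=\frac nk(\delta_c-\delta_{c+1})$. Telescoping gives, for every $\theta>0$,

$$\kappa(\theta):=\sum_{i=0}^s\min\{1,\pi_i/\theta\}=\min_{0\le c\le s+1}\Big(c+\frac{n\delta_c}{k\theta}\Big).\tag{1}$$

For $\theta=p$, the minimum is attained when $c$ is the number of indices $i\in\{0,\dots,s\}$ with $\pi_i\ge p$. We use this value of $c$ in Alg. 1.

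The main idea is to keep $c$ sparse copies of each column, add exactly enough dense parities to replace the columns whose copies are all lost, and shorten the response after multiplying by $x$.

To *compress* $a$ numbers to $m$ numbers, a client feeds them, padded with zeros, into a superconcentrator with $\max(a,m)$ inputs. Each non-input vertex forms a weighted sum of its predecessors, and $m$ fixed outputs are kept. The edge weights are independent Gaussians, drawn once and known to the server. This takes $O(a+m)$ operations.

> **Algorithm 1: Matrix-vector multiplication with optimal load**
>
> **Input:** An admissible $A$ and a vector $x$, where $k\binom nc$ divides $r$.
>
> 1. Split the columns into equal groups indexed by the $c$-subsets of clients. Let $P_w$ be the set of columns whose subset contains $w$.
> 2. Set $h=r\delta_c/k$, and draw independent public Gaussian matrices $H_w\in\mathbb R^{r\times h}$.
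> 3. Client $w$ stores the columns in $P_w$ in sparse form, and the parities $AH_w$ in dense form.
> 4. Client $w$ multiplies its stored columns by $x$, compresses the results to $r/k$ numbers, and returns them.
>
> **Output:** $A^Tx$, obtained by solving the linear system given by any $k$ responses.

The next two lemmas supply the decoding guarantee and the counting step of the converse.

**Lemma 2.** Suppose that client $w$ evaluates a list $F_w$ of linear forms on an unknown vector in $\mathbb R^N$, and compresses the values to $m_w$ numbers. Let $\rho(J)=\operatorname{rank}\bigcup_{w\in J}F_w$. If $\rho(J)+m(K\setminus J)\ge N$ for all $J\subseteq K$, then with probability one the responses of $K$ determine the vector.

*Proof.* Apply Rado's theorem to $m_w$ copies of each $F_w$, $w\in K$. It gives $N$ independent forms, at most $m_w$ of them from $F_w$. Route these forms to kept outputs along disjoint paths. Give the path edges weight one and all other edges weight zero. The system then has rank $N$. So one of its $N\times N$ minors is a nonzero polynomial in the weights, and is almost surely nonzero. ∎

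If client $w$ stores the columns in $P_w$ and $h_w$ Gaussian parities, then $\rho(J)=\min\{r,|P(J)|+h(J)\}$ almost surely. The hypothesis of Lemma 2 becomes

$$|P(J)|+h(J)+m(K\setminus J)\ge r\qquad\text{for all }J\subseteq K.\tag{2}$$

**Lemma 3.** Let sets $P_w\subseteq[r]$ and reals $h_w\ge0$ satisfy $|P(K)|+h(K)\ge r$ for every set $K$ of $k$ clients. Then $\sum_w(|P_w|+h_w/\theta)\ge r\kappa(\theta)$ for every $\theta>0$.

*Proof.* Let $c_i$ be the number of sets $P_w$ that contain $i$. A uniformly random $K$ has $i\notin P(K)$ with probability $\delta_{c_i}$. Averaging the hypothesis gives $\frac kn\sum_wh_w\ge\sum_i\delta_{c_i}$. The sum in the lemma is therefore at least $\sum_i\big(c_i+n\delta_{c_i}/(k\theta)\big)$. Each term is at least $\kappa(\theta)$, by (1) if $c_i\le s+1$, and because $\kappa(\theta)\le s+1$ otherwise. ∎

**Theorem 1.** Let $L^*=\kappa(p)\,dr/n$.

(a) Every straggler-optimal scheme has $\frac1n\sum_wL_w\ge L^*$.

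(b) If $k\binom nc$ divides $r$, then Alg. 1 is straggler-optimal with probability one, and every client has load $L^*$.

(c) Let $0<\varepsilon\le1$. For every multiple $r$ of $k$ with $r\ge132\,\varepsilon^{-2}n\ln n$, some straggler-optimal scheme has all loads at most $(1+\varepsilon)L^*+89t/\varepsilon$.

*Proof. Part (a).* Fix $w$. Let $e_{ji}$ be the matrix with a single one in row $j$ and column $i$, and let $X_i=\{E_w(e_{ji}):j\in[t]\}$. Apply Rado's theorem to $d$ copies of each $X_i$.

A largest independent selection corresponds to a set of positions with at most $d$ in each column. The matrices supported on these positions form a space $V_w$ of admissible matrices on which $E_w$ is injective. Take a minimizing subfamily $I'$, and let $P_w$ consist of those $i$ for which no copy of $X_i$ lies in $I'$. Define $h_w$ by $th_w=\operatorname{rank}\bigcup_{i\notin P_w}X_i$. Lemma 1 and Rado's formula give

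$$L_w\ge\dim V_w\ge d|P_w|+th_w=d\,(|P_w|+h_w/p).\tag{3}$$

Now fix a set $K$ of $k$ clients, and consider all matrices, admissible or not, whose columns in $P(K)$ vanish. They form a space of dimension $t(r-|P(K)|)$. On this space the maps $E_w$, $w\in K$, are jointly injective, and $E_w$ has rank at most $th_w$. Hence $|P(K)|+h(K)\ge r$. Lemma 3 and (3) give $\sum_wL_w\ge dr\,\kappa(p)$.

*Part (b).* The load is $dcr/n+tr\delta_c/k$, which equals $L^*$ by (1). For a set $J$ of $j\le k$ clients, condition (2) reads

$$|P(J)|+jh\ge jr/k.\tag{4}$$

We have $|P(J)|=rg(j)$, where $g(j)$ is the probability that a random $c$-subset meets $J$. Draw the members of the subset one at a time, and sum over the position of the first member in $J$. This gives

$$g(j)=\frac jn\sum_{i=0}^{c-1}\binom{n-j}{i}\Big/\binom{n-1}{i}.\tag{5}$$

So $g(j)/j$ is nonincreasing, and $g(j)\ge\frac jk\,g(k)=\frac jk(1-\delta_c)$. This is (4), and Lemma 2 applies to each of the finitely many sets $K$.

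*Part (c).* If $c=1$, split the columns as evenly as possible and take $h=\lceil r\delta_1/k\rceil+1$. Then (4) holds, and the load is at most $L^*+3t$.

If $c\ge2$, give each column to an independent uniformly random $c$-subset, and take $h=\lceil(1+\varepsilon)r\delta_c/k+88/\varepsilon\rceil$. Put $\Delta_j=g(j)-\frac jk(1-\delta_c)$. The term $i=1$ of (5) shows that $\Delta_j\ge j(k-j)/n^2$. The variable $|P(J)|$ is binomial with mean $rg(j)$. Condition (4) fails only if it falls below its mean by more than

$$u=r\Delta_j+\varepsilon r\delta_c\,j/k+88j/\varepsilon .$$

Since $1-g(j)\le(k-j)/k+\delta_c$ and $n<2k$, its variance satisfies

$$rg(j)(1-g(j))\le r\Delta_j+\frac{rj}{k}\Big(\frac{k-j}{k}+\delta_c\Big)\le5r\Delta_j+\frac{r\delta_cj}{k}\le\frac{5u}{\varepsilon}.$$

By Bernstein's inequality, (4) fails with probability at most $e^{-\varepsilon u/11}$.

For $j\ge k/2$, we have $u\ge22n/\varepsilon$, so this probability is at most $e^{-2n}$. For $1\le j<k/2$, we have $u\ge rj/(4n)$, so it is at most $n^{-3j}$. The sum over all $J$ is at most $2^ne^{-2n}+\sum_{j\ge1}n^{-2j}<1/2$. By the Chernoff bound, the probability that some $|P_w|$ exceeds $(1+\varepsilon)cr/n$ is at most $ne^{-\varepsilon^2r/(3n)}<1/2$. Some placement therefore satisfies (4) and has the stated load. ∎

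**Example 1.** Take $n=12$ and $s=2$, as in Example 1 of [1], with $p=5\%$ and $r=660$. Here $(\pi_0,\pi_1,\pi_2)=(1,2/11,1/55)$, so $c=2$ and $h=1$. Each client stores $110$ sparse columns and one parity, and returns $66$ numbers. Its load is $110d+t=130d$, which is optimal. The weight-three schemes of [1, 7] have load $198d$.

**Remark 1.** Since $\pi_{i+1}\le\pi_i/2$, we have $c\le\kappa(p)\le c+2$. Also, $(s/(en))^i\le\pi_i\le(s/(n-1))^i$ for $i\le s$. Therefore $\kappa(p)\le3+\log_2(1/p)$, and with absolute constants,

$$\kappa(p)=\Theta\Big(\min\Big\{s+1,\ 1+\frac{\log(1/p)}{\log(n/s)}\Big\}\Big).$$

This is consistent with the weight bounds in [5, 7]. Each column still influences at least $s+1$ clients, but reaches most of them through parities shared with all other columns.

**Remark 2.** Part (a) uses only that the tables $E_w(A)$ of responses to unit vectors are linear in $A$ and jointly injective. So it also holds for responses of *any* length that are linear in $A$. Joint injectivity then follows from linear decoding, because admissible matrices span $\mathbb R^{t\times r}$. This covers linear codes that mix rows of $A$ or encode $x$.

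## 4. Heterogeneous Edge Systems

We now let column $i$ have at most $d_i$ nonzeros, where $1\le d_i\le t$, and let client $w$ return $m_w$ numbers. The server must decode linearly from every set in a prescribed family $\mathcal K$. Straggler optimality now means that every client belongs to some $K\in\mathcal K$ with $m(K)=r$, which we assume. The next theorem shows that copies and dense parities attain every achievable load vector, with no divisibility assumption.

**Theorem 2.** A scheme with loads at most $L_1,\dots,L_n$ exists if and only if there are sets $P_w\subseteq[r]$ and integers $h_w\ge0$ such that (2) holds for every $K\in\mathcal K$, and

$$\sum_{i\in P_w}d_i+th_w\le L_w\qquad\text{for every }w.$$

*Proof.* Sufficiency follows from Lemma 2, using steps 3 and 4 of Alg. 1 with $h_w$ parities and $m_w$ outputs.

For necessity, apply the proof of Lemma 1 to the sets with $m(K)=r$. It gives $y_w=G_wA^Tx$ for every $w$. Decodability then forces $\operatorname{rank}G_K=r$ for every $K\in\mathcal K$.

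Repeat the derivation of (3) with $d_i$ copies of $X_i$. This gives the load inequality, where $h_w$ is the rank of the columns of $G_w$ outside $P_w$ and is thus an integer. For $J\subseteq K$, the columns of $G_J$ outside $P(J)$ have rank at most $h(J)$. Hence

$$r=\operatorname{rank}G_K\le\operatorname{rank}G_J+m(K\setminus J)\le|P(J)|+h(J)+m(K\setminus J).\qquad∎$$

**Example 2.** Take the system in Example 2 of [1] with $r=70$. Two strong clients return $20$ numbers each, five weak clients return $10$ each, and $\mathcal K$ consists of all sets with $m(K)\ge70$. Give seven columns to each strong-weak pair, and use no parities. A set $J$ of $a$ strong and $b$ weak clients holds $70-7(2-a)(5-b)\ge\min\{70,m(J)\}$ columns, so (2) holds. The loads are $35d$ and $14d$. For $3d\le t$, the coded submatrices of [1] have up to $60d$ and $30d$ nonzeros.

## 5. Known Sparsity Patterns

In Theorem 1(a), the difficult sparsity pattern is chosen after the code. We now return to the homogeneous system and reverse this order. A pattern with exactly $d$ positions in each column is fixed first. The scheme, including its decoders, may depend on the pattern, and needs to work only for matrices supported on it.

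**Theorem 3.** Suppose that any two columns of the pattern share at most $\mu$ rows, where $\mu\ge1$. Then every straggler-optimal scheme for this pattern satisfies, for every $\theta>0$,

$$\frac1n\sum_wL_w\ge\frac{d\theta}{d\theta+\mu}\,\kappa(\theta)\,\frac{dr}{n}.$$

In particular, the overhead is at least $\kappa(\mu/d)/2$.

The proof rescales vectors and then bounds rank by traces, following the method of [17]. Its first step is a variant of the scaling theorems of Barthe and Forster [18], which we prove directly.

*Proof.* Lemma 1 holds for a fixed pattern with the same proof. Fix $w$, let $g_1,\dots,g_r$ be the columns of $G_w$, and let $S_j\subseteq[r]$ be the support of row $j$ of the pattern. Column $j$ of $G_wA^T$ is $\sum_{i\in S_j}A_{ji}g_i$, so

$$L_w\ge\sum_{j=1}^t\operatorname{rank}\{g_i:i\in S_j\}.\tag{6}$$

Put $\Lambda=\min_{P\subseteq[r]}\big(\theta|P|+\operatorname{rank}\{g_i:i\notin P\}\big)$.

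*Step 1: Scaling.* For $0<\xi<1$ and $u\in(0,1]^r$, let $M=\xi^{r+1}I+\sum_iu_ig_ig_i^T$. Choose $u$ to maximize $\theta\sum_i\ln u_i-\ln\det M$. A maximum exists because the objective tends to $-\infty$ as any $u_i$ tends to zero. Let $v_i=\sqrt{u_i}\,M^{-1/2}g_i$. The first-order conditions and the definition of $M$ give

$$\|v_i\|^2\le\theta\ \text{ with equality if }u_i<1,\qquad\sum_iv_iv_i^T\preceq I.\tag{7}$$

We claim that $\tau:=\sum_i\|v_i\|^2\ge\Lambda-o(1)$ as $\xi\to0$. One of the $r+1$ intervals $(\xi^{l+1},\xi^l]$, $0\le l\le r$, contains no $u_i$. For this $l$, put $P=\{i:u_i\le\xi^{l+1}\}$ and $R=\sum_{i\notin P}u_ig_ig_i^T$.

We have $M\preceq R+a\xi^{l+1}I$, where $a=1+\sum_i\|g_i\|^2$. Every nonzero eigenvalue of $R$ is at least $b\xi^l$, where $b>0$ is the least nonzero eigenvalue among the finitely many matrices $\sum_{i\in U}g_ig_i^T$, $U\subseteq[r]$. Hence

$$\sum_{i\notin P}\|v_i\|^2=\operatorname{tr}(RM^{-1})\ge\operatorname{tr}\big(R(R+a\xi^{l+1}I)^{-1}\big)\ge\frac{b}{b+a\xi}\operatorname{rank}R.$$

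The indices in $P$ contribute exactly $\theta|P|$ by (7). Thus $\tau\ge\Lambda b/(b+a\xi)$, which proves the claim.

*Step 2: Traces.* The matrix $Q_j=\sum_{i\in S_j}v_iv_i^T$ has the same rank as $\{g_i:i\in S_j\}$. Each index lies in $d$ of the sets $S_j$, and each pair of distinct indices lies in at most $\mu$. So $\sum_j\operatorname{tr}Q_j=d\tau$, and (7) gives

$$\sum_j\operatorname{tr}Q_j^2\le d\sum_i\|v_i\|^4+\mu\sum_{i,i'}\langle v_i,v_{i'}\rangle^2\le(d\theta+\mu)\tau .$$

Apply the Cauchy–Schwarz inequality to the nonzero eigenvalues of all the $Q_j$. It yields $\sum_j\operatorname{rank}Q_j\ge d^2\tau/(d\theta+\mu)$. Letting $\xi\to0$ and using (6), we get $L_w\ge d^2\Lambda/(d\theta+\mu)$.

*Step 3: Counting.* Write $\Lambda=\theta|P_w|+h_w$, where $P_w$ attains the minimum and $h_w$ is the corresponding rank. For every set $K$ of $k$ clients, the columns of $G_K$ outside $P(K)$ are independent and have rank at most $h(K)$. So $|P(K)|+h(K)\ge r$, and Lemma 3 completes the proof. ∎

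**Remark 3.** Let the column supports be independent uniform $d$-subsets, with $d^2/t\ge9\varepsilon^{-2}\ln r$ and $0<\varepsilon\le1$. By the Chernoff bound for hypergeometric variables, all overlaps are at most $(1+\varepsilon)d^2/t$ with probability at least $1-1/r$. Since $\kappa((1+\varepsilon)p)\ge\kappa(p)/(1+\varepsilon)$, even a code designed after seeing the pattern then has average load at least $L^*/(2+2\varepsilon)$.

## 6. Matrix-Matrix Multiplication

Now the server wants $A^TB$, where $B\in\mathbb R^{t\times q}$ and $k$ divides $rq$. For block-based schemes, the product of the two encoding weights is at least $k(s+1)/n$ [7].

We consider the larger class of *product schemes*. Each client computes $(Au)^T(Bv)$ for a fixed list of pairs of nonzero vectors $(u,v)$, and returns $rq/k$ fixed linear combinations of the results. For all $A$ and $B$, the server must decode linearly from any $k$ responses.

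To measure cost, let the entries of $A$ and $B$ be independent, each nonzero with probability $p$, with continuously distributed nonzero values. The *work* of a client is the expected number of multiplications of two nonzero entries in its inner products. Its uncoded share is $W_0=p^2trq/n$.

**Theorem 4.** (a) In every product scheme, the average work is at least $(1-1/e)^2\kappa(p)W_0$.

(b) Let $n=c\ell^2$ for integers $\ell$ and $c\ge\max\{5,13\ln(1/p)\}$. Suppose that $\ell^c$ divides $r$ and $q$, and that $pr/\ell$ and $pq/\ell$ are integers. Then some product scheme has work at most $4cW_0$ at every client. In expectation, each client stores at most $2/\ell$ times as many nonzeros as $A$ and $B$ contain. Its compression takes $O(c)$ operations per returned number.

When $s=\Theta(n)$ and $c=\Theta(\log(1/p))$, the optimal overhead is therefore $\Theta(\log(1/p))$.

*Proof. Part (a).* Let $|u|$ denote the support size of $u$. Since $1-(1-p)^a\ge(1-1/e)\min\{1,pa\}$, the pair $(u,v)$ costs

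$$t\big(1-(1-p)^{|u|}\big)\big(1-(1-p)^{|v|}\big)\ge(1-1/e)^2p^2t\,\min\{|u||v|,\,1/p\}.$$

Let $P_w$ be the union of the sets $\operatorname{supp}u\times\operatorname{supp}v$ over the pairs of client $w$ with $|u||v|\le1/p$. Let $h_w$ count its other pairs. Its work is at least $(1-1/e)^2p^2t(|P_w|+h_w/p)$.

The entries of $A^TB$ outside $P(K)$ occur in only $h(K)$ of the forms computed by $K$. These clients' forms must have rank $rq$, so $|P(K)|+h(K)\ge rq$. Apply Lemma 3 with $rq$ in place of $r$.

*Part (b).* Index the clients by $(i,a,b)\in[c]\times[\ell]^2$, and call $i$ the layer. Label the columns of each matrix evenly by the words in $[\ell]^c$. Client $(i,a,b)$ stores the columns of $A$ whose $i$th letter is $a$, and the columns of $B$ whose $i$th letter is $b$. It also stores $pr/\ell$ Gaussian parities of $A$ and $pq/\ell$ of $B$. It multiplies its two stored matrices and compresses the result.

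A row of these matrices has at most $2pr/\ell$ and $2pq/\ell$ nonzeros in expectation, respectively. Their product has at most $4crq/n$ entries. This gives all the cost bounds. By Lemma 2, it remains to show that $\rho(J)\ge|J|rq/k$ almost surely whenever $|J|\le k$. Let $\alpha=|J|/n$, and let $\alpha_i$ be the fraction of layer $i$ that lies in $J$.

*Case 1: $\alpha\le2/5$.* The fraction of entries of $A^TB$ that $J$ computes in uncoded form is

$$1-\prod_i(1-\alpha_i)\ge1-(1-\alpha)^c\ge2\alpha\ge|J|/k.$$

The middle inequality holds at $\alpha=0$ and $\alpha=2/5$, and hence between them by concavity.

*Case 2: $\alpha>2/5$.* We show that $\rho(J)=rq$. For a column of $A^TB$ with word $(b_1,\dots,b_c)$, let $\beta_i$ be the fraction of $a\in[\ell]$ with $(i,a,b_i)\in J$. Call the column *good* if $\sum_i\beta_i\ge c/5$. For a uniformly random column, the $\beta_i$ are independent with means $\alpha_i$. By Hoeffding's inequality, the fraction of columns that are not good is at most $e^{-2c/25}\le p$.

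In a good column, at most $r\prod_i(1-\beta_i)\le re^{-c/5}\le pr$ entries are not computed in uncoded form. At least $c\ell/5\ge\ell$ clients in $J$ store the corresponding column of $B$. Their parities of $A$ supply at least $pr$ Gaussian equations for the missing entries. So all good columns are determined almost surely. By symmetry, so are all good rows.

The remaining entries lie in a submatrix with at most $pr$ rows and $pq$ columns. Cut it into $\ell^2$ blocks of size at most $(pr/\ell)\times(pq/\ell)$. Assign these blocks to distinct clients in $J$, which is possible because $|J|>2c\ell^2/5\ge\ell^2$.

If each of these clients used, as parity coefficients, the unit vectors selecting its block, then the parity-by-parity products would determine the submatrix. The corresponding minor is thus a nonzero polynomial in the coefficients, and is almost surely nonzero for Gaussian ones. ∎

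## 7. Numerical Comparison

We return to matrix-vector multiplication and compare Alg. 1 with earlier straggler-optimal schemes on the three costs considered in [1]. Table 1 gives the worst-case load divided by $dr/n$. Its entries are computed from formulas and are not timing measurements. A scheme of weight $\omega$ has overhead $\frac nk\min\{\omega,1/p\}$. The scheme in [12] stores $r/n$ uncoded columns and $r/k-r/n$ columns of weight $k$, so its overhead is $1+\min\{s,s/(kp)\}$.

**Table 1.** Load overhead of straggler-optimal schemes.

| $n$ | $s$ | $p$ | Cyclic [1] | Minimum weight [7] | Class-based [12] | Optimum $\kappa(p)$ |
|---|---|---|---|---|---|---|
| 30 | 2 | 5% | 3.21 | 3.21 | 2.43 | **2.05** |
| 30 | 6 | 1% | 8.75 | 7.50 | 7 | **3.62** |
| 100 | 20 | 1% | 26.25 | 21.25 | 21 | **3.88** |
| 1000 | 100 | 0.1% | 112.2 | 101.1 | 101 | **4.08** |
| 1000 | 400 | 0.1% | 668.3 | 401.7 | 401 | **9.05** |

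**Computation Time:** A client in Alg. 1 performs at most $L^*$ multiply-add operations, followed by $O(cr/n)=O(L^*/d)$ operations for compression. Conversely, suppose that the clients run straight-line arithmetic programs. Applying Theorem 1(a) to the stored numbers that these programs read shows that some client needs $\Omega(L^*)$ operations in the worst case.

**D2D Traffic:** We count the reals that a client receives. Its own nonzeros and the received reals together qualify as its stored data, provided that it processes them by locally Lipschitz maps. The clients generate at most $dr$ nonzeros in total. By Theorem 1(a), some client must therefore receive at least $(\kappa(p)-1)\,dr/n$ reals in the worst case.

Alg. 1 nearly meets this bound without involving the server. The copies are sent directly. To form the parities, the clients first exchange their numbers of nonzeros in each row. They order all nonzeros by row, cut this list into $n$ consecutive pieces of size at most $\lceil dr/n\rceil$, and send piece $v$ to client $v$. For each row that meets its piece, client $v$ sends each client $w$ the piece's contribution to that row of $AH_w$.

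There are at most $t+n-1$ incidences between pieces and rows. So the number of reals that each client receives is at most

$$d|P_w|+\lceil dr/n\rceil+(t+n-1)h\le(1+n/t)L^*+\lceil dr/n\rceil .\tag{8}$$

For $t\gg n$, the optimal traffic thus lies between $\kappa(p)-1$ and about $\kappa(p)+1$ uncoded shares.

**Privacy:** As in [1], privacy here means limited access to the data, rather than secrecy. By the proof of Theorem 1(a), every straggler-optimal scheme has a client and an admissible set of at least $L^*$ positions such that the client can reconstruct any matrix supported on those positions. In the protocol above, a client sees its own data, index information, and no more reals than the bound in (8). The same factor $\kappa(p)$ therefore governs how much data must be exposed.

**Limitations:** The converses assume linear decoding, and the D2D protocol uses links between all pairs of clients. All results concern exact arithmetic, and we do not bound condition numbers. A code for $r_0$ columns can be reused on $r/r_0$ groups, so that decoding takes $O(r_0)$ operations per entry after one inversion. We have not optimized this cost.
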